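# Consistent Weighted Sampling from Empty Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Manasse, McSherry and Talwar that finitely supported sets with non-negative real weights can be sampled uniformly, in such a way that

$$\Pr[\mathit{sample}(S)=\mathit{sample}(T)]=\frac{\sum_x \min(S(x),T(x))}{\sum_x \max(S(x),T(x))},$$

with constant time and randomness per non-zero weight. As in their paper, operations on real numbers and uniform random draws have unit cost.

The sampler we analyze is Ioffe's, and our contribution is the proof. The event that an element offers both a small index and a small hash is the event that one interval contains no active index. This observation replaces the joint densities and changes of variables of earlier analyses. The same argument also proves the original sampler correct.

## 1 Introduction

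A consistent sampler picks a representative from each set, using shared randomness so that similar sets tend to receive the same one. For unweighted sets, it suffices to hash every element and keep the one with the least hash [1]. A weighted set $S$ can be treated as the region of pairs $(x,y)$ with $0<y\le S(x)$, but this region has too many points to hash.

The known remedy is to hash only a sparse random set of *active* indices $y$ for each $x$. Each $x$ offers its largest active index not exceeding $S(x)$, and the offer with the least hash wins. The hard part is to show that the offered index is uniform, that its hash is exponential with rate $S(x)$, and that the two are independent. Earlier proofs do this by finding the distribution of the next active index and then integrating it out.

We get all three facts together, without that distribution. The only probability we need about the active indices is that they miss an interval $(u,v]$ with probability $u/v$. A bound on the offered index specifies the left end of an empty interval, and a bound on its hash specifies the right end. Their joint distribution function is therefore a single probability of this kind.

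### 1.1 Applications

The fraction of agreements among independent samples is an unbiased estimate of weighted Jaccard similarity, which is useful for finding near-duplicate documents. Consistent samples are also used to round linear programs and to build locality-sensitive hash functions [2, 7]. Further applications are described in [8].

### 1.2 Previous Work

Gollapudi and Panigrahy [5] introduced active indices, at a cost logarithmic in each weight. Manasse, McSherry and Talwar [8] reduced the cost to an expected constant for arbitrary real weights. The idea of computing the hash of an active index from its successor is theirs. Schemes based on rejection sampling or Poisson processes [3, 7, 10] are easy to prove correct, but their running times depend on the weights, so they do not give this theorem.

The closest work, and the simplest earlier proof we know, is Ioffe's [6]. He made the active indices a random geometric progression and gave the hash a closed form, obtaining constant time in the worst case. His proof passes from three random parameters to the offered index, its successor and its hash. It computes their joint density with a $3\times3$ Jacobian, integrates out the successor, and factors the result. This step has been a source of confusion: Wu et al. [11] rederived the marginal distributions and argued that the independence fails. Lemma 3 below confirms Ioffe's conclusion. It uses only the one-variable integral that already shows the offered index to be uniform.

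The argument for Lemma 3 is the part that we have not seen elsewhere. The other ingredients are known, and we prove each of them here. Lemma 1 is Broder's min-wise argument [1], in the form used in [8]. Lemma 2 is the random binning calculation of Rahimi and Recht [9] on a logarithmic scale. It is also the one-element case of the theorem, which Ertl [4] relates to consistent hashing. The last step is the classical race between exponential variables.

## 2 Main Result

A *weighted set* $S$ assigns a real weight $S(x)\ge0$ to each element of a countable universe, with finite and non-empty support. Write $|S|=\sum_x S(x)$, and say that $(x,y)$ lies *under* $S$ if $0<y\le S(x)$. A sampler returns a pair under its input. We ask for two properties.

1. **Uniformity:** $\Pr[\mathit{sample}(S)\in\{x\}\times(0,u]]=u/|S|$ whenever $0<u\le S(x)$.
2. **Consistency:** if $T\le S$ pointwise and $\mathit{sample}(S)$ lies under $T$, then $\mathit{sample}(T)=\mathit{sample}(S)$.

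We use the model of [8]. Arithmetic, comparison, floor, logarithm and exponential take unit time on real numbers. A seeded generator supplies independent uniform draws from $(0,1)$, and repeats them when given the same seed. Randomness is counted in such draws, as it is in the analysis of [8].

**Theorem.** *In this model there is a uniform and consistent sampler that uses $O(n)$ operations and $5n$ draws on every weighted set with $n$ non-zero weights. For all weighted sets $S$ and $T$,*

$$\Pr[\mathit{sample}(S)=\mathit{sample}(T)]=\frac{\sum_x \min(S(x),T(x))}{\sum_x \max(S(x),T(x))}. \tag{1}$$

We first reduce (1) to the two properties.

**Lemma 1.** *Uniformity and consistency imply (1).*

**Proof:** Let $R=\max(S,T)$. The pair $\mathit{sample}(R)$ lies under at least one of $S$ and $T$, and by consistency it is the sample of each one that it lies under. Hence the samples of $S$ and $T$ agree exactly when $\mathit{sample}(R)$ lies under both. Uniformity gives this event probability $\sum_x\min(S(x),T(x))/|R|$. ∎

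### 2.1 Algorithm Definition

Each element $x$ has three independent parameters, generated from the seed $x$ and independent of those of other elements. The shift $\beta$ is uniform on $(0,1)$. The spacing $r$ and the numerator $c$ each have density $ge^{-g}$ on $g>0$. This is the density of a sum of two independent standard exponentials, so each can be generated as $-\ln(UU')$ from two draws.

#### 2.1.1 Index Production

The *active indices* of $x$ are the members of the geometric progression

$$A_x=\{e^{r(i+\beta)}: i\in\mathbb Z\}.$$

A pair $(x,y)$ is *active* if $y\in A_x$.

#### 2.1.2 Hash Production

For $y\in A_x$, let $y^+$ be the next larger member of $A_x$, and set

$$h(x,y)=c/y^+ .$$

Neither the active pairs nor their hashes depend on the input.

#### 2.1.3 Algorithm

Define $\mathit{sample}(S)$ to be **the active pair under $S$ with the least hash**. Ties are broken by a fixed order on the universe.

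Since $h(x,y)$ strictly decreases along $A_x$, only the largest active index $y\le S(x)$ can win for $x$. We call it the *offer* of $x$. The following code therefore computes the sample, within the bounds stated in the theorem.

**Sample**$(S)$

1. For each $x$ with $S(x)>0$:
   - (a) generate $\beta,r,c$ from the seed $x$, using five draws;
   - (b) set $y_x=\exp\big(r(\lfloor (\ln S(x))/r-\beta\rfloor+\beta)\big)$;
   - (c) set $h_x=c/(y_xe^{r})$.
2. Return the pair $(x,y_x)$ with the least $h_x$.

### 2.2 Proof of Correctness

Consistency holds because the least member of an ordered set is also the least member of every subset that contains it.

For uniformity we use one identity twice. If $G$ has density $ge^{-g}$, then for $t\ge0$,

$$\mathbf E\,\min(1,t/G)=\int_0^\infty\min(g,t)\,e^{-g}\,dg=1-e^{-t}. \tag{2}$$

**Lemma 2.** *For $0<u\le v$, the set $A_x$ misses $(u,v]$ with probability $u/v$.*

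**Proof:** Given $r$, the logarithms of the active indices form a uniformly shifted grid of spacing $r$. This grid meets a fixed interval of length $t=\ln(v/u)$ with probability $\min(1,t/r)$. Averaging over $r$ by (2), it misses the interval with probability $e^{-t}=u/v$. ∎

**Lemma 3.** *Let $y$ be the offer of an element $x$ of weight $s>0$, and let $h$ be its hash. For $0<u\le s$ and $t>0$,*

$$\Pr[\,y\le u \text{ and } h<t\,]=\frac us\,\big(1-e^{-st}\big).$$

**Proof:** The event says that $y\le u$ and $y^+>c/t$. The indices $y$ and $y^+$ are consecutive in $A_x$ and satisfy $y\le s<y^+$. So the event occurs exactly when

$$A_x \text{ misses the interval } \big(u,\ \max(s,c/t)\big].$$

As $c$ is independent of $A_x$, we may condition on $c$ and apply Lemma 2. By (2), the probability is

$$\mathbf E\,\frac{u}{\max(s,c/t)}=\frac us\,\mathbf E\,\min(1,st/c)=\frac us\,\big(1-e^{-st}\big). \qquad ∎$$

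Lemma 3 says that the offer is uniform on $(0,s]$ and that its hash is an independent exponential variable of rate $s$. Different elements are independent. Thus ties have probability zero, and the hashes offered by all other elements exceed $t$ with probability $e^{-(|S|-s)t}$. The probability that $x$ wins with an offer of at most $u$ is therefore

$$\frac us\int_0^\infty se^{-st}\,e^{-(|S|-s)t}\,dt=\frac u{|S|}.$$

This is uniformity, and Lemma 1 completes the proof of the theorem. ∎

## 3 Implementation Variants

Nothing in this section is needed for the theorem. After Lemma 2, the proof never uses the fact that $A_x$ is a geometric progression. It applies to any random increasing sequence, running from $0$ to $\infty$ and indexed by $\mathbb Z$, that misses each $(u,v]$ with probability $u/v$. The sequences and the numerators need only be mutually independent.

### 3.1 Dyadic Index Production

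The sampler of [8] generates active indices independently in each interval $(2^{k-1},2^k]$. It forms the sequence $2^kU_1,\ 2^kU_1U_2,\dots$ from uniform draws and keeps the terms that exceed $2^{k-1}$.

To verify Lemma 2 for this set, first let $2^{k-1}\le u\le v\le2^k$. Each term is uniform below its predecessor, so the first term that is at most $v$ is uniform on $(0,v]$. The interval $(u,v]$ is missed exactly when that term is at most $u$, which has probability $u/v$. For general $u\le v$, cut $(u,v]$ at the powers of two. The pieces are independent, and their probabilities telescope to $u/v$.

Each draw ends the sequence of its interval with conditional probability at least $1/2$, so an interval costs at most two draws in expectation. Each interval is non-empty with probability $1/2$. Scanning outward from the interval containing $S(x)$, we therefore open the $j$th further interval on either side with probability at most $2^{1-j}$, independently of its contents. Hence $y$ and $y^+$ are found with expected constant time and randomness.

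Finally, [8] selects the greatest hash, defined as the solution $a\in(0,1)$ of

$$a^z\big(1+z\ln(1/a)\big)=b,$$

where $z=y^+$ and $b$ is a uniform draw attached to $x$. Define $c>0$ by $(1+c)e^{-c}=b$. Then $c$ has density $ge^{-g}$ and $a=e^{-c/z}$, so maximizing $a$ is the same as minimizing $c/y^+$. Section 2.2 thus proves the original sampler correct as well.

### 3.2 Use of Randomness

The five draws of Section 2.1 can be reduced to three. The progression $A_x$ is determined by its two consecutive members $y\le1<y^+$. For $u,w\in(0,1]$, Lemma 2 gives

$$\Pr[\,y\le u,\ 1/y^+<w\,]=\Pr\big[A_x\text{ misses }(u,1/w]\big]=uw.$$

So $y$ and $1/y^+$ are uniform, and $y$, $y^+$, $c$ are independent.

We now use a standard fact: if $E$ and $E'$ are independent standard exponentials, then $E/(E+E')$ is uniform and independent of $E+E'$. With one more independent uniform $U$, the choices

$$y=U,\qquad y^+=(E+E')/E,\qquad c=E+E'$$

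give $(A_x,c)$ the same distribution as before, from three draws.

## 4 Concluding Remarks

The correctness of both constant-time samplers rests on one property of their active indices: an interval $(u,v]$ is empty with probability $u/v$. This property says only that the sampler is uniform on sets with a single element. Lemma 3 shows that the hash $c/y^+$ extends that case to all weighted sets, however the indices were generated.
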